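# A Horizon-Free Composition Theorem for Iterative Differentially Private Learning on Finite Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Composition theorems charge an iterative private algorithm for every iteration and ignore the size of its model. This paper asks whether the model size can replace the iteration count. Suppose that one $\varepsilon$-differentially private iterator on $w$ hypotheses is repeated any number of times, and that only the last hypothesis is released. We prove that the worst-case privacy loss at probability level $\delta$ has order
$$\min\{\log(1/\delta),\ \varepsilon w^2+\varepsilon w\log(1/\delta)\},$$
up to a factor $(\log\log(1/\delta))^2$. The first entry is a trivial ceiling. The upper bound needs no convexity, mixing, reversibility or aperiodicity. It shows that events of probability $e^{-w}$ are protected, in relative terms, almost as well as events of constant probability. We apply the result to the generalization of quantized noisy gradient descent and to rare events of Markov chains.

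**Keywords:** differential privacy, composition, generalization, Markov chains.

## 1 Introduction

A differentially private learning algorithm protects its training examples, and the same stability makes it generalize. Most such algorithms are iterative. He, Wang and Tao [13] model them by private iterators $(Y_{t-1},S)\mapsto Y_t$, where $S$ is the training sample and $Y_t$ is the current hypothesis. They compose the iterations and convert the resulting privacy guarantee into a generalization bound. Their bounds are independent of the model size and deteriorate with the number $T$ of iterations.

In this model, the hypothesis is the only memory that the algorithm has. This suggests the reverse question. *If one iterator is repeated on $w$ hypotheses, what composition theorem holds for the last hypothesis, uniformly in $T$?*

Counting bits does not answer it, since one bit can reveal an example. A total variation bound does not answer it either, since privacy with small $\delta$ concerns relative changes in the probabilities of rare events.

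We answer the question in two steps. Write $k=\log(1/\delta)$. We first prove that the privacy loss at level $\delta$ is at most
$$C\varepsilon\,(w^2\log^2k+wk\log k)$$
for every $T$. We then construct iterators that lose $c\varepsilon(w^2+wk)$, until this reaches the trivial ceiling. Thus the confidence parameter enters essentially additively, whereas in advanced composition $\sqrt k$ multiplies the leading term. Our bounds match up to constants when either $w$ or $\delta$ is fixed. In general a factor $\log^2k$ remains.

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 states the two bounds, outlines their proofs and compares them with existing results. Section 5 gives applications, and Section 6 concludes. The appendices contain the full proofs.

## 2 Background

Advanced composition [11] bounds the loss of $T$ private steps by $O(\varepsilon\sqrt{Tk}+T\varepsilon^2)$, and the optimal bound is known [15]. These results, like those of [13], protect the entire trajectory. Hiding the trajectory helps when the updates contract or mix [5, 12]. The loss can then stay bounded as $T\to\infty$, for example under convexity on a bounded domain [1] or under a uniform contraction coefficient [3]. For unrestricted models and nonconvex losses, hiding the trajectory may give no improvement [2].

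On a finite hypothesis space, our question is a perturbation problem for Markov chains. O'Cinneide [18] showed that entrywise relative errors $\varepsilon$ in a transition matrix change its stationary probabilities by factors $e^{O(w\varepsilon)}$; see [20] for refinements. Finite-time perturbation bounds usually involve the horizon or a rate of ergodicity [19].

Hellman and Cover [14] obtained the corresponding stationary limit for hypothesis testing with finite memory. Cover, Freedman and Hellman [9] showed that a known sample size can help; see also the survey [6]. Our lower bounds borrow from this literature the use of runs of successes to amplify a likelihood ratio [8, 14].

Our upper bound follows polygons with $O(w\log k)$ vertices through time. Studying stochastic matrices by invariant polygons is an idea of Dmitriev and Dynkin [10], and O'Cinneide [17] used invariant polytopes for phase-type distributions. A related relative estimate is Yao's theorem [21] that a continuous-time phase-type density of order $w$, divided by $t^{w-1}$, is nonincreasing. Our proofs do not invoke these results.

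## 3 Notations and Preliminaries

Let $S=(z_1,\dots,z_N)$ be an i.i.d. sample, and let $\mathcal H$ be a hypothesis space with $w\ge2$ elements. For a loss $l$ with values in $[0,1]$, the expected and empirical risks are $\mathcal R$ and $\hat{\mathcal R}_S$. Samples are neighbors if they differ in one example. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Definition 1 (Repeated Iterator).** An $\varepsilon$-private iterator assigns to each sample a stochastic matrix $P_S$ on $\mathcal H$, with $P_S\le e^\varepsilon P_{S'}$ entrywise for all neighbors $S,S'$. The algorithm $\mathcal A$ draws $Y_0$ independently of $S$, makes $T$ transitions according to $P_S$, and outputs $Y_T$.

**Definition 2 (Loss at Level $\delta$).** An algorithm has loss at most $\varepsilon'$ at level $\delta$ if, for all neighbors and all $E\subset\mathcal H$,
$$\mathbb P(\mathcal A(S)\in E)+\delta\le e^{\varepsilon'}\big(\mathbb P(\mathcal A(S')\in E)+\delta\big).\tag{1}$$
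Let $\varepsilon^*(w,\varepsilon,\delta)$ be the least $\varepsilon'$ that is valid for every algorithm in Definition 1 and every $T$.

Condition (1) is exactly $(\varepsilon',(e^{\varepsilon'}-1)\delta)$-differential privacy. It implies $(\varepsilon',\delta)$-differential privacy when $\varepsilon'\le\log2$. Throughout, $\delta=e^{-k}$ with $k\ge2$. Trivially, $\varepsilon^*\le\log(1+1/\delta)\le2k$.

We need two elementary facts.

**Lemma 1.** If $E\subset\mathbb R$ has finite measure $|E|$ and $V$ has at most $n$ points, then $\int_E\operatorname{dist}(\gamma,V)\,d\gamma\ge|E|^2/(4n)$.

*Proof.* The part of $E$ at distance greater than $r$ from $V$ has measure at least $|E|-2nr$. Integrate over $r$. ∎

**Lemma 2 (Chernoff Bounds).** A sum $G_j$ of $j$ independent unit exponential variables satisfies $\mathbb P(G_j<j/10)\le e^{-j}$ and $\mathbb P(G_j<j/2)\le e^{-j/6}$.

## 4 Composition Bounds for a Repeated Iterator

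### 4.1 Replacing the Horizon by the Model Size

Put
$$\Psi(w,k)=\min\{w\log^2k+k\log k,\ wk\}.$$

**Theorem 1 (Horizon-Free Composition).** For all $w\ge2$, $\varepsilon>0$ and $k\ge2$,
$$\varepsilon^*(w,\varepsilon,e^{-k})\le C\varepsilon w\,\Psi(w,k).$$

The theorem comes from the following estimate.

**Theorem 2 (Relative Sensitivity of Matrix Powers).** Let $P$ be a stochastic matrix on $w$ states. Let $\dot P$ have zero row sums and satisfy $|\dot P|\le P$ entrywise. For a probability row vector $\mu$ and $f\in[0,1]^w$, put $p=\mu P^Tf$, and let $\dot p$ be its derivative in the direction $\dot P$. For every $T$ and every $k\ge2$,
$$|\dot p|\le Cw\,\Psi(w,k)\,(p+e^{-k}).$$

*Proof of Theorem 1.* Join $P_S$ to $P_{S'}$ by the stochastic matrices $P_\theta$, $0\le\theta\le1$, whose rows are proportional to $P_S(x,\cdot)^{1-\theta}P_{S'}(x,\cdot)^\theta$. Then $|\partial_\theta P_\theta|\le2\varepsilon P_\theta$. Theorem 2 bounds the derivative of $\log(\mu P_\theta^T\mathbf 1_E+e^{-k})$, and integration gives (1). ∎

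**Corollary 1 (On-Average Generalization).** With $\varepsilon'=C\varepsilon w\Psi(w,k)$, for every $T$,
$$e^{-\varepsilon'}\le\frac{\mathbb E\,\mathcal R(\mathcal A(S))+e^{-k}}{\mathbb E\,\hat{\mathcal R}_S(\mathcal A(S))+e^{-k}}\le e^{\varepsilon'}.$$

*Proof.* We use the replace-one argument [7]. Integrating over level sets extends (1) to functions with values in $[0,1]$. Apply it in both directions to $l(\cdot,z_i)$, where $S'$ replaces $z_i$ by an independent copy. Then average over the samples and over $i$. ∎

#### 4.1.1 Proof Skeleton

Appendix A proves Theorem 2 in four stages.

**Stage 1: Reduce to excursions.** Perturbing one row changes the rates of different excursions from one state. Each extra excursion leaves less time for the rest of the chain. The perturbation therefore becomes a derivative along a random time shift.

**Stage 2: Prove a preliminary bound.** Associate with each state a planar point that records a probability and its derivative. The convex hull of these points changes slowly. A polygon with few vertices cannot stay nearly fixed while its vertices move quickly. This gives sensitivity $O(wk)$ for each row.

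**Stage 3: Remove the scale of the probability.** We next record the first and second derivatives, each divided by the probability. A second polygon argument shows that a large logarithmic derivative must persist. Persistence would force a probability to exceed one.

**Stage 4: Combine the bounds.** Stage 2 supplies the smoothness that Stage 3 requires. It also handles the case in which too little time remains for Stage 3.

#### 4.1.2 Comparison with Existing Results

Theorem 1 improves on advanced composition, including the pure-privacy bound in [13], once $T$ exceeds a constant multiple of $w^2\Psi^2/k$. Unlike the bounds in [1, 3, 5], it contains no contraction or mixing parameter. Unlike [18], it holds at every finite time and covers reducible and periodic chains. We know of no published relative bound of this generality that is uniform in $T$.

### 4.2 How Much Can a Repeated Iterator Leak?

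**Theorem 3 (Lower Bound).** For all $w\ge2$, $\varepsilon>0$ and $k\ge2$,
$$\varepsilon^*(w,\varepsilon,e^{-k})\ge c\min\{k,\ \varepsilon w(w+k)\}.$$

Theorems 1 and 3 determine $\varepsilon^*$ within a factor $C\min\{\log^2k,w\}$.

#### 4.2.1 Proof Skeleton

A run of $n$ private trials succeeds at a rate that differs by a factor $e^{n\varepsilon}$ between neighboring samples. If success causes absorption, the survival event gives the term $\varepsilon wk$. If success instead delays a cycle by one step, the final phase counts successes modulo $n$ and gives the term $\varepsilon w^2$. Appendix B contains the details.

#### 4.2.2 Comparison with Existing Results

A stationary sample of an irreducible iterator is $O(w\varepsilon)$-differentially private by [18]. Theorem 3 shows that a finite horizon can cost an additional factor $w+k$. In particular, no pure privacy bound is uniform in $T$.

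Both restrictions on the iterator are necessary. If it may vary with time, three states suffice to identify a coin's bias with vanishing error [8, 16], and that bias may encode one example. If it is only $(0,\delta_0)$-private, it can enter an absorbing state with probability $\delta_0$ per step whenever a given example is present.

## 5 Applications

### 5.1 Application in Quantized Noisy Gradient Descent

Let $\mathcal H\subset\mathbb R^d$ have $w$ elements. At each step, sample $m$ examples without replacement and average their gradients, clipped to $\ell_1$-norm $G$. Add Laplace noise of scale $b\ge2G/m$ to each coordinate, take a step of fixed size, and round to $\mathcal H$.

The update is $\varepsilon_0$-private in its batch, where $\varepsilon_0=2G/(mb)\le1$. Subsampling [4] reduces this parameter to
$$\log\big(1+\tfrac mN(e^{\varepsilon_0}-1)\big)\le\frac{4G}{Nb}.$$
Theorem 1 and Corollary 1 therefore hold with $\varepsilon'=CGw\Psi(w,k)/(Nb)$, for every step size and training length, without convexity. Since $w$ is exponential in the number of stored bits, this is useful only for very small models.

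### 5.2 Application in Rare-Event Computation

Suppose that the transition probabilities of a $w$-state chain are known within factors $e^{\pm\varepsilon}$, where $\varepsilon w^2\log^2w\le c$. Take $k=w$ in Theorem 1. Every probability $P^T(x,y)\ge e^{-w}$ is then determined to relative error $O(\varepsilon w^2\log^2w)$, at every horizon.

## 6 Conclusion

For a repeated private iterator, the number of hypotheses can replace the number of iterations. Below the trivial ceiling, the price is $\varepsilon w(w+\log(1/\delta))$, up to a factor $(\log\log(1/\delta))^2$. We have not determined whether that last factor can be removed.

## References

[1] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

[2] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*, 2024.

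[3] S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv, 2023.

[4] B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.

[5] B. Balle, G. Barthe, M. Gaboardi and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.

[6] T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225.

[7] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[8] T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.

[9] T. Cover, M. Freedman and M. Hellman. Optimal finite memory learning algorithms for the finite sample problem. *Information and Control*, 1976.

[10] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1946.

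[11] C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[12] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[13] F. He, B. Wang and D. Tao. Tighter generalization bounds for iterative differentially private learning algorithms. arXiv, 2020.

[14] M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.

[15] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *IEEE Trans. Inf. Theory*, 2017.

[16] J. Koplowitz. Necessary and sufficient memory size for $m$-hypothesis testing. *IEEE Trans. Inf. Theory*, 1975.

[17] C. O'Cinneide. Phase-type distributions and invariant polytopes. *Adv. Appl. Probab.*, 1991.

[18] C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.

[19] D. Rudolf, A. Smith and M. Quiroz. Perturbations of Markov chains. arXiv:2404.10251.

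[20] E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.

[21] R. Yao. A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models*, 2002.

## Appendix A: Proof of Theorem 2

Sequences are indexed by $\mathbb Z$. **Products of sequences are convolutions**, with identity $1$. Inequalities and absolute values are termwise, and a scalar error term in an inequality applies at every index.

The *generator* of a finite measure $\nu$ on the positive integers is $A=\nu-\|\nu\|_1$. Thus
$$(Ay)(t)=\sum_\ell\nu_\ell\,\big(y(t-\ell)-y(t)\big),$$
and $e^{\tau A}$ is the compound Poisson law with jump measure $\tau\nu$.

A maximum of finitely many smooth functions is locally Lipschitz. Almost everywhere, its derivative equals that of any maximizing function. Derivatives of maxima are understood in this sense.

### A.1 Reduction to Excursions

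By linearity, it suffices to prove $|\dot p|\le C\Psi\,(p+e^{-k})$ when $\dot P$ has one nonzero row $x$. By continuity, we may assume that all entries of $P$ are positive. The path before its first visit to $x$ is unaffected by the perturbation. Conditioning on the time of that visit, we may assume that the chain starts at $x$.

Let $F$ be the law of the first return time to $x$. For $t\ge0$, put
$$g(t)=\mathbb E_x[f(Y_t);\ \text{no return by time }t].$$
With $u=\sum_{j\ge0}F^j$, the sequence $v=ug$ satisfies $v(t)=\mathbb E_xf(Y_t)\le1$. Differentiation gives
$$\dot v=u\dot g+\dot Fu^2g.$$
An excursion uses row $x$ only once, so $|\dot g|\le g$ and $|\dot F|\le F$. Moreover, $\dot F$ sums to zero. It is therefore the difference of the generators of its positive and negative parts. Since $|u\dot g|\le v$, it remains to prove the following.

**Proposition 1.** If $A$ is the generator of a measure $0\le\nu\le F$, then for $T\ge1$,
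$$|Au^2g|(T)\le C\Psi(w,k)\,(v(T)+e^{-k}).$$

We will use the probability laws
$$B_s=\frac{s}{s+1-F}=\int_0^\infty se^{-s\tau}e^{\tau(F-1)}\,d\tau,\qquad s>0.\tag{2}$$
They satisfy $B_sg\le sv\le s$. Also $B_s(t)=\frac s{1+s}\bar P^t(x,x)$, where $\bar P$ is $P$ with row $x$ divided by $1+s$. If $\nu\le F$ and $\tau'\le\tau$, then $e^{\tau(F-1)}$ is the convolution of $e^{\tau'A}$ with a probability law.

### A.2 The First Polygon Argument

Fix a generator $A$ and a sign. For summable $\beta\ge0$ and $\sigma\ge0$, define
$$D_\sigma(\beta)=\|(\pm\sigma A\beta-\beta)_+\|_1.$$
This is sublinear in $\beta$, nondecreasing in $\sigma$, and zero at $\sigma=0$. For $\beta'\ge0$, we have $D_\sigma(\beta\beta')\le\|\beta'\|_1D_\sigma(\beta)$.

**Lemma 3.** Let $y(t)=\mu Q^tf$ for $t\ge0$, where $\mu,Q,f$ are nonnegative of dimension $n$ and $Q$ has spectral radius less than one. Let $\kappa,\tau_0>0$ satisfy $\tau_0\sum_\ell\nu_\ell\min(1,\kappa\ell)\le1$. Put $\tilde y(t)=(1-e^{-\kappa})(t+1)e^{-\kappa t}y(t)$. For $0<\Delta\le\sigma$,
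$$D_\sigma(e^{\tau_0A}\tilde y\beta)\le\|y\|_1\Big(D_{\sigma-\Delta}(\beta)+9\sqrt{n\sigma/\tau_0}\;D_{\sigma+\Delta}(\beta)\Big).$$

*Proof.* Rescale to $\tau_0=1$. Conjugate $Q$ by the diagonal matrix of $\sum_tQ^tf$, deleting the coordinates where this vector vanishes. We may then assume that $Q$ is substochastic, $\sum_tQ^tf=\mathbf 1$, and $\mu\mathbf 1=\|y\|_1$.

Fix $\alpha:\mathbb Z\to[0,1]$. Let $\mathbf a$ be the convolution of $(e^{-\kappa t}Q^tf)_{t\ge0}$ with $\beta\alpha$, and define
$$\mathbf f(t)=(1-e^{-\kappa})\sum_{j\ge0}e^{-\kappa j}Q^j\mathbf a(t-j),\qquad \mathbf f^\tau=e^{\tau A}\mathbf f,$$
$$H^\tau_t(\rho)=\max_i\big(\pm\rho A\mathbf f^\tau_i(t)-\mathbf f^\tau_i(t)\big)_+ .$$
Write $D_-=D_{\sigma-\Delta}(\beta)$ and $D_+=D_{\sigma+\Delta}(\beta)$. Since $\mu\mathbf f=\tilde y\beta\alpha$ and $\alpha$ is arbitrary, it suffices to prove $H^1_0(\sigma)\le D_-+9\sqrt{n\sigma}D_+$.

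Every coordinate of $(\pm\rho A-1)\mathbf a$ is at most $D_\rho(\beta)$. Put $\omega_\ell=\min(1,\kappa\ell)$. For $0\le\rho\le\sigma+\Delta$, substochasticity and convexity give
$$0\le H\le D_\rho(\beta),\qquad H_t\le H_{t-\ell}+\omega_\ell D_+,\qquad H^{\tau+h}\le e^{hA}H^\tau.\tag{3}$$
In particular, $\partial_\tau H\le AH$.

We may assume that $H_0^1(\sigma)=D_-+\zeta D_+>D_-$, where $0<\zeta\le1$. Let $U$ be uniform on $\{0,\dots,\lceil\zeta/(2\kappa)\rceil-1\}$. Put $X_\tau=-U-\Sigma$, where $\Sigma$ is independent with law $e^{(1-\tau)A}$. Expectations below evaluate sequences at $X_\tau$. By (3),
$$\mathbb EH^\tau(\sigma)\ge D_-+\zeta D_+/2.\tag{4}$$

*The envelope moves slowly.* The laws of $U$ and $U+\ell$ are within $2\omega_\ell/\zeta$ in total variation. Using $|r|=2(-r)_++r$ and (3), we obtain
$$\mathbb E|H_{X_\tau-\ell}-H_{X_\tau}|\le(2+2/\zeta)\,\omega_\ell D_+.$$
Hence $\mathbb E|AH|\le4D_+/\zeta$. The nonnegative quantity $\mathbb E(AH-\partial_\tau H)$ equals $-\frac d{d\tau}\mathbb EH$, so its integral is at most $D_+$. Consequently,
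$$\int_0^1\mathbb E|\partial_\tau H(\rho)|\,d\tau\le5D_+/\zeta.\tag{5}$$

*The envelope must move.* Suppose that $H(\sigma)>D_-$, and let $\rho\in[\sigma,\sigma+\Delta]$. By convexity in $\rho$, a maximizing coordinate satisfies $|A\mathbf f_i^\tau|\ge(H(\sigma)-D_-)/\Delta$. For this coordinate,
$$|\partial_\tau H(\rho)|=\rho\,|A\mathbf f_i^\tau|\,\Big|\pm\frac{A^2\mathbf f_i^\tau(t)}{A\mathbf f_i^\tau(t)}-\frac1\rho\Big|.$$
Take $1/\rho$ uniform on its range, which has length at least $\Delta/(2\sigma^2)$. By Lemma 1, the average of $|\partial_\tau H(\rho)|$ is at least $(H(\sigma)-D_-)/(8n\sigma)$. Together with (4) and (5), this gives $\zeta^2\le80n\sigma$. ∎

**Lemma 4.** There is an absolute constant $C_0\ge7$ such that, for $0\le\nu\le F$, $s>0$ and integers $j\ge1$,
$$\|AB_s^2\|_1\le Cws,\qquad\big\|\big(|AB_s^{30j+2}|-C_0ws\,B_s^{30j+2}\big)_+\big\|_1\le Cws\,2^{-j}.$$

*Proof.* Write $B=B_s$ and $\lambda=C_0ws$. We first prove that, for every summable $\beta\ge0$,
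$$\big\|\big(|AB^{30j}\beta|-\lambda B^{30j}\beta\big)_+\big\|_1\le2^{1-j}\|A\beta\|_1.\tag{6}$$
If $s\ge1/3$, this follows from $|AB|\le(F+1)B\le(2+s)B\le7sB$.

Otherwise, choose $\kappa_0$ with $\sum_\ell F_\ell(1-e^{-\kappa_0\ell})=3s$. For $0<\kappa\le\kappa_0$, let $y_\kappa(t)=(t+1)e^{-\kappa t}B(t)$. It has the form required in Lemma 3, with $n=2w$ and matrix $e^{-\kappa}\begin{pmatrix}\bar P&\bar P\\0&\bar P\end{pmatrix}$. Define
$$B^\circ=\int_0^{\kappa_0}\frac{4\kappa e^{-2\kappa}}{1-e^{-\kappa}}\,\tilde y_\kappa\,d\kappa.$$
Direct integration gives
$$(B-B^\circ)(t)=\big(1+2\kappa_0(t+1)\big)e^{-2\kappa_0(t+1)}B(t)\le2e^{-\kappa_0t}B(t).$$
Thus $B-B^\circ$ is nonnegative, with mass at most $2s/(s+3s)=1/2$. Also,
$$\int_0^{\kappa_0}\frac{4\kappa e^{-2\kappa}}{1-e^{-\kappa}}\|y_\kappa\|_1\,d\kappa\le4\int_0^\infty e^{-\kappa}\|y_\kappa\|_1\,d\kappa=4.$$

In $B^2$, split one factor as $B^\circ+(B-B^\circ)$ and expand the other by (2). Since $\sum_\ell\nu_\ell\min(1,\kappa\ell)\le6s$, Lemma 3 applies with $\tau_0=\min(\tau,1/(6s))$. The mean of $\tau_0^{-1/2}$ is at most $C\sqrt s$. Hence
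$$D_\sigma(B^2\beta)\le\tfrac12D_\sigma(\beta)+4D_{\sigma-\Delta}(\beta)+C\sqrt{ws\sigma}\,D_{\sigma+\Delta}(\beta).$$
Choose $C_0$ so that the last coefficient is at most $1/256$ for $\sigma\le2/\lambda$, and take $\Delta=1/(j\lambda)$. Induction on $r$ yields
$$D_{i\Delta}(B^{2r}\beta)\le\big((3/4)^r32^i+32^{i-2j}\big)D_{2/\lambda}(\beta),\qquad0\le i\le2j.$$
Indeed, the cases $r=0$, $i=0$ and $i=2j$ are immediate, and the remaining cases use $\frac12+\frac4{32}+\frac{32}{256}=\frac34$.

At $i=j$ and $r=15j$, the coefficient is at most $2^{-j}$. Since $A\beta$ sums to zero, $D_{2/\lambda}(\beta)\le\|A\beta\|_1/\lambda$. Adding the two signs proves (6).

Now put $V(s)=\|AB_s^2\|_1/s$, so that $V(s)\le2/s$. For $b>1$, the resolvent identity gives
$$B_s^2=b^{-2}\sum_{r\ge0}(r+1)(1-1/b)^rB_{bs}^{r+2}.$$
By (6), or trivially when $r<30$,
$$\|AB_{bs}^{r+2}\|_1\le C_0wbs+2^{1-\lfloor r/30\rfloor}\|AB_{bs}^2\|_1.$$
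Therefore $V(s)\le C_0wb+(C/b)V(bs)$. Taking $b$ to be a large constant and iterating gives $V(s)\le Cw$. Finally, apply (6) with $\beta=B_s^2$. ∎

### A.3 The Second Polygon Argument

From now on, $K$ is an integer exceeding a sufficiently large absolute constant $K_0$, and $J=\lceil30\log K\rceil$.

**Lemma 5.** Let $y(t)=\mu Q^tf$ for $t\ge0$ and $y(t)=0$ otherwise. Here $Q$ is stochastic on $n$ states, $\mu$ is a probability vector, and $f\in[0,1]^n$. Let $A$ be the generator of a measure $\nu$ on $\{1,\dots,L\}$ with $\sum_\ell\ell\nu_\ell\le\Theta:=KJL$. For $nK^{3/2}\le\lambda\le nK^3$, put
$$R=\frac\lambda{\lambda-A},\qquad z=e^AR^{2K}y.$$
Then $z=z'+z''$ with $z',z''\ge0$, where $z''$ is supported on $[0,43\Theta]$ and
$$|Az'|\le C(nJ+K)(z+e^{-K}).$$

*Proof.* Let $\mathbf y(t)=Q^tf+e^{-K}\mathbf 1$ for $t\ge0$, and $\mathbf y(t)=e^{-K}\mathbf 1$ otherwise. For $0\le\tau\le2$ and $|\gamma|\le\lambda$, define
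$$\mathbf f^\tau=e^{\tau A}R^{2K}\mathbf y,\qquad\mathbf n^\tau=-(A-\gamma)^2\mathbf f^\tau,\qquad H_t^\tau(\gamma)=\max_i\Big(\frac{\mathbf n_i^\tau(t)}{\mathbf f_i^\tau(t)}\Big)_+.$$
Note that $e^{-K}\le\mathbf f^\tau\le2$.

**Step 1: An initial bound.** We have $(A-\gamma)R=(\lambda-\gamma)R-\lambda$. Therefore
$$\mathbf n^\tau\le4\lambda^2e^{\tau A}R^{2K-1}\mathbf y\le8\lambda^2.$$
Moreover, $R^j=\mathbb E\,e^{G_jA/\lambda}$. The density of $G_j$ is at most ten times that of $G_{j+1}$ on $[j/10,\infty)$. By Lemma 2, $R^{2K-1}\le10R^{2K}$ up to an error of mass $e^{-K}$. Hence $H\le48\lambda^2$.

**Step 2: Approximate monotonicity.** If $\Sigma$ has law $e^{\tau A}$, then $\mathbb Ee^{\Sigma/L}\le e^{2\tau KJ}$. The corresponding moment of $R$ is at most $2$. Thus $e^{\tau A}R^j$ has mass at most $e^{-4K}$ beyond $10\Theta$, for $j\le2K$.

The recursion $\mathbf y(t)=Q\mathbf y(t-1)$ fails only at $t=0$, where $f$ is added. Consequently, $\mathbf f^\tau(t)\ge Q\mathbf f^\tau(t-1)$. The norms $\|\mathbf n^\tau(t)-Q\mathbf n^\tau(t-1)\|_\infty$ sum to at most $9\lambda^2e^{-4K}$ over $t>10\Theta$. It follows that
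$$\sum_{t>10\Theta}(H_t^\tau-H_{t-1}^\tau)_+\le9\lambda^2e^{-3K}.\tag{7}$$

Put $W=4KL$ and $\xi=\lambda^2e^{-K}$. For $h\le1/(4J)$, the law $e^{hA}$ has mass at most $e^{-3K}$ beyond $W$. Apply (7) to the shifts of size at most $W$, and $\mathbf n\le8\lambda^2$ to the others. This gives
$$H_t^{\tau+h}\le H_{t'}^\tau+\xi\qquad\big(t'\ge10\Theta,\ \ t\ge t'+W,\ \ 0\le h\le1/(4J)\big).\tag{8}$$

**Step 3: Large ratios have small total rate.** Fix $i$, $t$ and $\tau\ge1/4$, and put $\rho_\ell=\mathbf f_i^\tau(t-\ell)/\mathbf f_i^\tau(t)$. We claim that
$$\sum_{\ell:\rho_\ell>4}\nu_\ell\rho_\ell\le CK.\tag{9}$$
Tilt the Poisson jumps defining $\Sigma\sim e^{\tau A}$ by the density $\mathbf f_i^0(t-\Sigma)/\mathbf f_i^\tau(t)\le2e^K$. Under this law, the number of jumps with $\rho_\ell>4$ has mean $m=\tau\sum_{\rho_\ell>4}\nu_\ell\rho_\ell$. Before tilting, it is Poisson with mean at most $m/4$. Jensen's inequality gives $e^m\le2e^Ke^{(e-1)m/4}$, proving (9). The same argument applies to $\mu\mathbf f^\tau$ in place of $\mathbf f_i^\tau$.

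**Step 4: The envelope decays for most $\gamma$.** For $0\le r\le J$, put
$$\tau_r=\tfrac14+\tfrac r{4J},\qquad t_r=10\Theta+4rW,\qquad a_r(\gamma)=H_{t_r}^{\tau_r}(\gamma).$$
Let $a_*=\lambda^2K^{-8}$. For $r<J$, say that $\gamma$ *stalls* at $r$ if $a_{r+1}\ge\max(a_r/2,a_*)$. We show that the stalling set has measure at most $CnJ$.

Fix a stalling $\gamma$, and write $a=a_{r+1}$. By (8), $a/2\le H\le3a$ for $\tau\in[\tau_r,\tau_{r+1}]$ and $t\in[t_r+W,t_r+3W]$. By (7), the total variation of $H$ over this interval of $t$ is at most $4a$.

At a maximizing coordinate,
$$\partial_\tau H_t=\sum_\ell\nu_\ell\,\frac{\mathbf n_i(t-\ell)-H_t\mathbf f_i(t-\ell)}{\mathbf f_i(t)}\le\sum_\ell\nu_\ell\rho_\ell(H_{t-\ell}-H_t).$$
By (9), the right side is at most
$$4\sum_\ell\nu_\ell|H_{t-\ell}-H_t|+CK\max_{\ell\le L}|H_{t-\ell}-H_t|.$$
Its average over $t\in(t_r+2W,t_r+3W]$ is at most $4a(4\Theta+CKL)/W\le CJa$. Also, $H$ changes by at most $3a$ between $\tau_r$ and $\tau_{r+1}$. Hence the average of $|\partial_\tau H|$ over these $t$ and $\tau$ is at most $CJa$.

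For the reverse estimate, write $b_j=A^j\mathbf f_i^\tau(t)/\mathbf f_i^\tau(t)$. At a maximizing coordinate,
$$H=-\gamma^2+2\gamma b_1-b_2,\qquad\partial_\tau b_1=b_2-b_1^2=-H-(\gamma-b_1)^2.$$
Thus
$$|\partial_\tau H|=|2\gamma\,\partial_\tau b_1-\partial_\tau b_2|\ge a|\gamma-\gamma_i|,\qquad\gamma_i=\frac{\partial_\tau b_2}{2\partial_\tau b_1}.$$
The at most $n$ numbers $\gamma_i$ depend on $t$ and $\tau$, but not on $\gamma$. Every stalling $\gamma$ is therefore within average distance $CJ$ of these numbers. Integrating over the stalling set $E$, Lemma 1 gives $|E|^2/(4n)\le CJ|E|$, as required.

Outside a set of measure $CnJ$, a value $\gamma$ therefore stalls at no more than $J/2$ indices. For such $\gamma$, Step 1 and (8) give
$$a_J\le\max(48\lambda^22^{-J/2},a_*)+J\xi=a_*+J\xi.$$
Applying (8) another $4J$ times yields
$$H_t^\tau(\gamma)\le2a_*\le2n^2/K^2\qquad\big(t\ge42\Theta,\ \ \tfrac12\le\tau\le\tfrac32\big).\tag{10}$$

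**Step 5: A large slope would persist.** Let $\Gamma=C(nJ+K)$ with $C$ large. We have $2\Gamma\le\lambda$ when $K_0$ is large enough. Choose $\gamma\in[\Gamma,2\Gamma]$ satisfying (10), and fix $t\ge42\Theta$. The function $\phi(\tau)=e^{-\gamma\tau}\mu\mathbf f^\tau(t)$ satisfies $\phi''\ge-2(n/K)^2\phi$ on $[1/2,3/2]$.

Suppose that $\phi'(1)\ge0$, and take $h=2K/\Gamma\le1/2$. Variation of constants gives
$$\phi(1+h)\ge\phi(1)\cos(\sqrt2\,nh/K)\ge\phi(1)/2.$$
Then $\mu\mathbf f^{1+h}(t)\ge e^{2K}e^{-K}/2>2$, a contradiction. Hence $Az(t)\le2\Gamma(z(t)+e^{-K})$. Choosing $\gamma\in[-2\Gamma,-\Gamma]$ and moving to $1-h$ gives the same bound for $-Az(t)$.

Finally, let $\chi$ be zero up to $42\Theta$, one from $43\Theta$ onward, and linear in between. Put $z'(t)=\chi(t)z(t)$. Then
$$|Az'|(t)\le\chi(t)|Az|(t)+\sum_\ell\nu_\ell\frac\ell\Theta\,z(t-\ell).$$
By (9) and $\sum_\ell\ell\nu_\ell\le\Theta$, the last sum is at most $C(z(t)+e^{-K})$. ∎

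### A.4 Proof of Proposition 1

Take $K=\lceil K_0+2k\rceil$.

**Step 1: Decompose into blocks.** For $\tau>0$, put
$$s=\frac{K^2}{2\tau},\qquad s'=\frac J{2000\tau},$$
$$\beta=B_s^{60K+2},\qquad\Pi=\beta^{2K}B_s^{K^2},\qquad\Phi_\tau=\beta\,\Pi\,B_{s'}^J.$$
By (2), $\Phi_\tau=\mathbb E\,e^{\tau X(F-1)}$, where
$$X=2G_m/K^2+2000\,G_J/J,\qquad m=(2K+1)(60K+2)+K^2,$$
and the two gamma variables are independent. Let $\Phi_\tau^*$ be the same expectation restricted to the event $G_J<J/10$. Since $u=\int_0^\infty e^{r(F-1)}dr$, rescaling and Lemma 2 give
$$\int_0^\infty\!\tau\Phi_\tau\,d\tau=\mathbb E[X^{-2}]\,u^2,\qquad\int_0^\infty\!\Phi_\tau\,d\tau\le Cu,\qquad\int_0^\infty\!\Phi^*_\tau\,d\tau\le Ce^{-J}u.\tag{11}$$
Here $\mathbb E[X^{-2}]\ge c$, because $\mathbb EX\le C$.

Consider the sequence
$$y=\frac{B_{s'}^Jg}{s'}=\int_0^\infty\frac{(s'r)^{J-1}e^{-s'r}}{(J-1)!}\,e^{r(F-1)}g\,dr.\tag{12}$$
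Give each visit to $x$ an independent unit exponential weight, and place Poisson marks along these weights at rate $s'$. Then $y(t)$ is the expectation of $f(Y_t)$ on the event of exactly $J-1$ marks. Track the number of marks, merging all counts of at least $J$ into one absorbing state. This gives $y$ the form required in Lemma 5, with $n=Jw+1$.

**Step 2: Bound one block.** With $\lambda=C_0wK^2/2$, we prove that
$$\tau|A\Phi_\tau g|\le C(wJ^2+KJ)\,\Phi_\tau g+\lambda\Phi^*_\tau g+CwK^3e^{-K}/\tau.\tag{13}$$

If $\tau\le KJ$, put $A_1=0$ and $A_2=\tau A$. Otherwise, let $L\ge2$ be the least integer with $\tau\sum_\ell F_\ell\min(1,\ell/L)\le KJ$. By minimality, the left side is at least $KJ/2$. Split $\tau A=A_1+A_2$ into the generators of the jumps $\ell\le L$ and $\ell>L$.

*Long jumps.* The measure generating $A_2$ has mass $a\le KJ$. The sequence $A_2e^{A_2}$ is obtained from $e^{A_2}$ by weighting a configuration of $j$ jumps by $j-a$. The Poisson tail bound gives $|A_2e^{A_2}|\le4KJe^{A_2}$, up to an error of mass $e^{-K}$.

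By (2) and Lemma 2, after removing mass at most $e^{-K^2/6}$, the law $B_s^{K^2}$ equals $e^{\tau A}$ convolved with a nonnegative sequence. Therefore
$$|A_2\Phi_\tau g|\le4KJ\,\Phi_\tau g+Cs'e^{-K}.$$

*Short jumps.* Assume $\tau>KJ$. Put $R=\lambda/(\lambda-A_1)$ and $\beta'=\beta-A_1\beta/\lambda$, so that $\beta=R\beta'$. Lemma 4 gives
$$\|A_1\beta\|_1\le C\lambda,\qquad\|(|A_1\beta|-\lambda\beta)_+\|_1\le C\lambda4^{-K}.\tag{14}$$
Thus $\beta'$ sums to one, and its negative part has mass at most $C4^{-K}$. Discard this part from each of the $2K$ factors, and use the preceding factorization of $B_s^{K^2}$. We obtain a sequence $\omega\ge0$ with
$$\|\omega\|_1\le2,\qquad\|\Pi-\omega e^{A_1}R^{2K}\|_1\le e^{-K}.\tag{15}$$
Apply Lemma 5 to $z=e^{A_1}R^{2K}y=z'+z''$.

Let $y^*$ be the part of (12) with $r<200\tau$, so that $s'\beta\Pi y^*=\Phi_\tau^*g$. If $\Sigma$ has law $e^{200\tau(F-1)}$, our choice of $L$ gives $\mathbb Ee^{-\Sigma/L}\le e^{-50KJ}$. Hence, for $t\le43KJL$,
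$$(y-y^*)(t)\le\big(e^{200\tau(F-1)}v\big)(t)\le\mathbb P(\Sigma\le t)\le e^{-K}.$$
It follows that $z''\le e^{A_1}R^{2K}y^*+e^{-K}$. Using (14), (15) and Lemma 5,
$$\begin{aligned}
|A_1\beta\Pi y|&\le\beta\omega\,|A_1z'|+|A_1\beta|\,\omega z''+C\lambda e^{-K}\\
&\le C(nJ+K)\,\beta\Pi y+\lambda\beta\Pi y^*+C\lambda e^{-K}.
\end{aligned}$$
Multiplying by $s'$ and adding the long jumps proves (13).

**Step 3: Discard extreme scales.** Put $\eta=\sum_\ell F_\ell(1-e^{-\ell/T})$. Evaluating the generating function at $e^{-1/T}$ shows that $B_s$ has mass at most $es/\eta$ on $[0,T]$. Use two factors $B_s$ for Lemma 4, one for this mass bound, and one for $B_sg\le s$. This gives
$$\tau|A\Phi_\tau g|(T)\le CwK^6/(\eta\tau^2).\tag{16}$$

For small $\tau$, write $(\mathsf dy)(t)=ty(t)$. This operation obeys the product rule for convolution, and $\mathsf dB_s=B_s^2\,\mathsf dF/s$. Write $\Phi_\tau=\prod_iB_{s_i}$, a product of at most $K^3$ factors. Then
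$$\mathsf d(A\Phi_\tau g)=(\mathsf d\nu)\Phi_\tau g+A\Phi_\tau\Big(\mathsf dg+(\mathsf dF)\sum_i\frac{B_{s_i}g}{s_i}\Big).$$
Both $\sum_{\ell\le T}\ell F_\ell$ and $\max_{t\le T}tg(t)$ are at most $\sum_\ell F_\ell\min(\ell,T)\le2T\eta$. Also $\Phi_\tau g\le s$ and $\|A\Phi_\tau\|_1\le Cws$. Therefore
$$\tau|A\Phi_\tau g|(T)\le CwK^5\eta.\tag{17}$$

Integrate (17) over $\tau<e^{-K}/\eta$, (16) over $\tau>e^K/\eta$, and (13) in between. By (11), and since $\lambda e^{-J}\le Cw$,
$$|Au^2g|(T)\le C(wJ^2+KJ)\,v(T)+CwK^6e^{-K}.$$
This proves the proposition with $w\log^2k+k\log k$ in place of $\Psi$.

**Step 4: The bound $wk$.** Take instead $s=K/\tau$ and $\Phi_\tau=B_s^{60K+3}$. The first two statements of (11) hold with $X=G_{60K+3}/K$, and (16) and (17) remain valid. Lemma 4 replaces (13) by
$$\tau|A\Phi_\tau g|\le C_0wK\,\Phi_\tau g+CwK^2e^{-K}/\tau.$$
The same integration proves the proposition with $wk$ in place of $\Psi$. This completes the proofs of Proposition 1 and Theorem 2. ∎

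## Appendix B: Proof of Theorem 3

Since $\varepsilon^*$ is nondecreasing in $\varepsilon$, we may assume $\varepsilon w(w+k)\le k$. It suffices to prove $\varepsilon^*\ge c\varepsilon wk$ and $\varepsilon^*\ge c\varepsilon w^2$ separately.

Let $\alpha$ equal $a$ or $ae^{-\varepsilon}$, according to one bit of the first example, where $a\le1/2$. A trial with success probability $\alpha$ is $\varepsilon$-private. We will let $a\to0$; inequality (1) is preserved in this limit.

### B.1 The Term $\varepsilon wk$

Take $n=w-1$ and states $d_0,\dots,d_n$, starting at $d_0$. From $d_i$ with $i<n$, move to $d_{i+1}$ with probability $\alpha$, and to $d_0$ otherwise. Make $d_n$ absorbing, and set $T=\lfloor ka^{-n}\rfloor$.

An attempt from $d_0$ succeeds with probability $\alpha^n$ and has mean duration $1+o(1)$. The two probabilities of avoiding absorption therefore converge to $\delta=e^{-k}$ and $q=\exp(-ke^{-n\varepsilon})$. Since $n\varepsilon\le1$,
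$$\varepsilon^*\ge\log\frac{q+\delta}{2\delta}\ge\frac12\log\frac q\delta\ge\frac{n\varepsilon k}4.$$
This also settles the theorem for $w\le3$.

### B.2 The Term $\varepsilon w^2$

Take $n=\lfloor w/2\rfloor\ge2$ and states $c_0,\dots,c_{n-1},d_1,\dots,d_n$. Read the indices of $c$ modulo $n$, put $d_0=c_0$, and start there. The transitions are as follows.

- From $d_i$ with $i<n$, move to $d_{i+1}$ with probability $\alpha$, and to $c_{i+1}$ otherwise.
- From $c_i$ with $i\ne0$, move to $c_{i+1}$.
- From $d_n$, or from any unused state, move to $c_0$.

A lap from $c_0$ takes $n+1$ steps with probability $\alpha^n$, and $n$ steps otherwise. Set $T=n\lfloor\Lambda a^{-n}\rfloor$. As $a\to0$, the number of long laps converges to a Poisson variable $Z$ with mean $\Lambda$ or $\Lambda'=\Lambda e^{-n\varepsilon}$. The probability of ending among $d_1,\dots,d_n$ tends to zero. The limiting output is therefore $c_{-Z}$, which reveals $Z$ modulo $n$.

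Put $x=n^2\varepsilon$, so that $x\le k$. We show that $\varepsilon^*\ge cx$.

**Case 1: $x\le1/7$.** Take $\Lambda=n^2$ and $\zeta=e^{2\pi\mathrm i/n}$. The two expectations of $\zeta^Z$ are $e^{\Lambda(\zeta-1)}$ and $e^{\Lambda'(\zeta-1)}$. The first has modulus at least $e^{-2\pi^2}$, and
$$2x\le|(\Lambda-\Lambda')(\zeta-1)|\le2\pi x<1.$$
The expectations therefore differ by at least $cx$. Some event then has probabilities differing by at least $cx/2$, and (1) gives the claim.

**Case 2: $x$ exceeds a large constant.** Choose $\Lambda$ so that $\Lambda-\Lambda'=n/2$. Then $\Lambda\le1/\varepsilon$. Bernstein's inequality shows that either Poisson variable deviates from its mean by at least $n/4$ with probability at most $2e^{-x/40}$. Apply (1) to the event that $Z$ is at cyclic distance less than $n/4$ from $\Lambda$. This gives
$$\varepsilon^*\ge\log\frac{1-2e^{-x/40}}{2e^{-x/40}+e^{-k}}\ge cx.$$

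The remaining values of $x$ lie in a fixed bounded interval. They follow from Case 1 by monotonicity in $\varepsilon$. ∎
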